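# The Width of Characterizations for Pivotal Consequence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Naim proved that, in classical propositional logic with $\kappa\ge\aleph_0$ atoms, no universal condition on $\kappa$ sets of premises characterizes the pivotal consequence relations. We show that no universal condition on fewer than $2^\kappa$ sets does so, even when it is preceded by $\kappa$ existential quantifiers. The bound $2^\kappa$ is optimal. The result holds also for the logics $J_3$ and $\mathcal{FOUR}$, for every family between the pivotal and the preferential relations, and for the discriminative versions of these families.

We then consider arbitrary compact semantic structures with a disjunction and prove a dichotomy: a universal characterization of the pivotal relations needs either at most two sets of premises or at least $2^{\aleph_0}$. For countable languages, the first case occurs exactly when every set of valuations with pairwise incomparable theories is countable. In all these structures, two simple conditions entail every universal condition on countably many sets that the pivotal relations satisfy.

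## 1 Introduction

A pivot is a set of valuations regarded as the only relevant ones. It defines a *pivotal consequence relation*: $\alpha$ follows from $\Gamma$ when all the models of $\Gamma$ in the pivot satisfy $\alpha$. Makinson [Mak03, Mak05] used these relations as a bridge between classical and non-monotonic reasoning. When the pivot is definable by a set of formulas, they have simple characterizations. He left the general case open.

Most conditions imposed on consequence relations are universal. They take some sets of premises, look at the conclusions of each, and require these data to stand in a certain relation. Call the *width* of a family of consequence relations the least number of sets of premises with which it can be characterized in this way. A characterization is *normal* when it uses no more sets than there are formulas.

Schlechta [Sch04, Proposition 5.2.15] proved that the preferential relations of an infinite classical language have no normal characterization, in a somewhat narrower sense of the word. Ben-Naim [BN05b, Section 4] proved the same for the pivotal relations, in the sense above. Thus, with $\kappa$ atoms, their width exceeds $\kappa$. To our knowledge, this is the strongest impossibility result known for that family. Related results for belief revision are in [BN06, TY14].

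This leaves several questions. Would longer conditions, or existential quantifiers, help? In which logics does the obstacle appear? And how much can normal conditions say about pivots?

Our main contribution is a stronger impossibility result (Propositions 17 and 18). Take classical logic, $J_3$, or $\mathcal{FOUR}$, with $\kappa\geq\aleph_0$ atoms. Take any family between the pivotal and the preferential relations, or between their discriminative versions. Then its width is $2^\kappa$, the largest possible value. Moreover, it is not even a union of $2^\kappa$ families of smaller width. Hence it cannot be characterized by $\kappa$ existential quantifiers followed by fewer than $2^\kappa$ universal ones. The order of the quantifiers matters, since the prefix $\forall\forall\exists$ suffices for the pivotal relations.

The second contribution concerns all compact semantic structures with a disjunction, whatever the size of the language. The width of the pivotal relations is either at most $2$ or at least $2^{\aleph_0}$, and we say which case occurs (Proposition 21). For such structures over a countable language, this determines exactly when a normal characterization exists.

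Third, in the same structures, we identify the least family of countable width that contains the pivotal relations (Proposition 12). It is defined by two conditions, which are syntactic whenever the basic consequence relation has a proof system. We also characterize the pivotal-discriminative relations by a semi-syntactic condition, without the finiteness and connective assumptions of [BN05b] (Proposition 8).

Let us indicate what we borrow. The idea of disregarding small sets of valuations is due to Schlechta and was used by Ben-Naim. For the plain classical relations, the value $2^\kappa$ alone can be obtained by raising their threshold of smallness, and it is new only when $2^\kappa>\kappa^+$. The result on unions needs a diagonal construction in addition. The dichotomy needs a replacement for their counting argument, which fails when there are more formulas than sets of premises. For this we adapt a compactness idea from the work of Gruenhage [Gru09] on covering compact spaces by discrete sets; see also [JS08].

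Our two conditions correspond to the nuclei of pointfree topology. The positive half of the dichotomy is a logical form of results of Simmons [Sim80] and of Niefield and Rosenthal [NR87]. Proposition 12 uses the Rasiowa–Sikorski argument [RS50], which also underlies the spatiality of countably presented locales [FG82, Hec15]. We prove the versions we need.

Section 2 fixes the framework. Section 3 contains the positive results, Section 4 the impossibility results, and Section 5 the dichotomy. Section 6 mentions what remains open. We work in ZFC.

## 2 Background

### 2.1 Semantic structures

We use the framework of [BN05a, BN05b].

**Definition 1.** A *semantic structure* is a triple $\langle\mathcal F,\mathcal V,\models\rangle$, where $\mathcal F$ is a set of formulas, $\mathcal V$ is a set of valuations, and ${\models}\subseteq\mathcal V\times\mathcal F$. Throughout the paper, $\mathcal F$ is infinite. For $\Gamma\subseteq\mathcal F$ and $X\subseteq\mathcal V$, put
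$$M_\Gamma=\{v: v\models\alpha\text{ for all }\alpha\in\Gamma\},\qquad T(X)=\{\alpha: v\models\alpha\text{ for all }v\in X\},$$
and $Cn(\Gamma)=T(M_\Gamma)$. We write $M_\alpha$ and $T(v)$ for singletons, and call $T(v)$ the *theory* of $v$.

We give $\mathcal V$ the topology generated by the sets $M_\alpha$ and their complements. So each $M_\alpha$ is clopen and each $M_\Gamma$ is closed.

**Definition 2.** We will use two assumptions, the first of which keeps its name from [BN05b].

- $(A4)$ There is a binary connective $\vee$ with $M_{\alpha\vee\beta}=M_\alpha\cup M_\beta$ for all $\alpha,\beta\in\mathcal F$.
- $(A5)$ $\mathcal V$ is compact (not necessarily Hausdorff).

Put $\Gamma\vee\Delta=\{\alpha\vee\beta:\alpha\in\Gamma,\ \beta\in\Delta\}$ and $\Gamma\vee\alpha=\Gamma\vee\{\alpha\}$. Under $(A4)$, we have $M_{\Gamma\vee\Delta}=M_\Gamma\cup M_\Delta$.

**Remark 3.** Consider the formulas built from a set $\mathcal A$ of atoms with $true,false,\neg,\vee,\wedge$. A $\mathcal{FOUR}$ valuation assigns a subset of $\{0,1\}$ to each atom. It is extended to all formulas as follows:

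- $v(true)=\{1\}$, $v(false)=\{0\}$, and $e\in v(\neg\alpha)$ iff $1-e\in v(\alpha)$;
- $v(\alpha\vee\beta)$ contains $1$ iff one of $v(\alpha),v(\beta)$ does, and contains $0$ iff both do;
- $v(\alpha\wedge\beta)$ contains $1$ iff both of $v(\alpha),v(\beta)$ do, and contains $0$ iff one does.

We put $v\models\alpha$ iff $1\in v(\alpha)$. The $J_3$ structure allows only nonempty values, and the classical structure only singletons.

All three structures satisfy $(A4)$. They satisfy $(A5)$ by Tychonoff's theorem, since each formula contains finitely many atoms. Another example consists of the sentences of a first-order language, together with one model for each completion of a given theory.

### 2.2 Consequence relations

We identify a relation on $\mathcal P(\mathcal F)\times\mathcal F$ with the function $C$ that sends each $\Gamma$ to its set of conclusions. A *family* is a set of such relations.

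**Definition 4.** For $I\subseteq\mathcal V$, put $C_I(\Gamma)=T(M_\Gamma\cap I)$. The relations $C_I$ are called *pivotal*. They form the family $\mathrm{Piv}$.

A *coherent choice function* is a function $\mu$, defined on the sets $M_\Gamma$, such that $\mu(X)\subseteq X$, and $\mu(Y)\cap X\subseteq\mu(X)$ whenever $X\subseteq Y$. The relations $C_\mu(\Gamma)=T(\mu(M_\Gamma))$ are called *preferential*. They form the family $\mathrm{Pref}$.

Suppose the language has a unary connective $\neg$. Put $\Sigma^d=\{\alpha\in\Sigma:\neg\alpha\notin\Sigma\}$ and $C^d(\Gamma)=C(\Gamma)^d$. The *discriminative* families are $\mathrm{Piv}_d=\{C^d:C\in\mathrm{Piv}\}$ and $\mathrm{Pref}_d=\{C^d:C\in\mathrm{Pref}\}$.

The function $X\mapsto X\cap I$ is coherent, so $\mathrm{Piv}\subseteq\mathrm{Pref}$.

**Definition 5.** A family $\mathcal R$ is *intermediate* iff $\mathrm{Piv}\subseteq\mathcal R\subseteq\mathrm{Pref}$. It is *$d$-intermediate* iff $\mathrm{Piv}_d\subseteq\mathcal R\subseteq\mathrm{Pref}_d$.

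A pivot can be viewed as a preference structure whose states are its elements and whose preference relation is empty. Hence the families defined by transitive, smooth, or ranked preference structures are all intermediate.

### 2.3 Normal characterizations and width

**Definition 6.** Let $\lambda\geq1$ and $\nu$ be cardinals. If $\bar\Gamma$ is a sequence of subsets of $\mathcal F$, write $C(\bar\Gamma)$ for the sequence of their images under $C$.

A *$\forall^\lambda$ characterization* of a family $\mathcal R$ is a set $\Phi$ such that, for every relation $C$,
$$C\in\mathcal R\quad\text{iff}\quad\forall\bar\Delta\in\mathcal P(\mathcal F)^\lambda,\ (\bar\Delta,C(\bar\Delta))\in\Phi .$$
An *$\exists^\nu\forall^\lambda$ characterization* of $\mathcal R$ is a set $\Phi$ such that, for every $C$,
$$C\in\mathcal R\quad\text{iff}\quad\exists\bar\Gamma\in\mathcal P(\mathcal F)^\nu\ \forall\bar\Delta\in\mathcal P(\mathcal F)^\lambda,\ (\bar\Gamma,C(\bar\Gamma),\bar\Delta,C(\bar\Delta))\in\Phi .$$
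The *width* $w(\mathcal R)$ is the least $\lambda\geq 1$ such that $\mathcal R$ has a $\forall^\lambda$ characterization.

No definability is required of $\Phi$. The *normal* characterizations of [BN05b] are the $\forall^\lambda$ characterizations with $\lambda\le|\mathcal F|$.

Let $\mathcal R^\lambda$ be the family of those $C$ such that, for every nonempty $\mathbf G\subseteq\mathcal P(\mathcal F)$ with $|\mathbf G|\le\lambda$, some member of $\mathcal R$ agrees with $C$ on $\mathbf G$.

**Lemma 7.** $\mathcal R^\lambda$ is the least family that includes $\mathcal R$ and has a $\forall^\lambda$ characterization. Consequently, $w(\mathcal R)\le\lambda$ iff $\mathcal R^\lambda=\mathcal R$, and always $w(\mathcal R)\le2^{|\mathcal F|}$.

*Proof.* The set of all pairs $(\bar\Delta,C(\bar\Delta))$ with $C\in\mathcal R$ characterizes $\mathcal R^\lambda$. It is contained in every $\forall^\lambda$ characterization of a family including $\mathcal R$. For the last sentence, note that $\mathcal R^\lambda$ decreases as $\lambda$ grows, and equals $\mathcal R$ once $\mathbf G=\mathcal P(\mathcal F)$ is allowed. ∎

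## 3 Characterizations

### 3.1 Arbitrary semantic structures

We begin by recovering a pivot from the relation it defines. Put
$$I(C)=\{v:C(T(v))=T(v)\},$$
$$I_d(C)=\{v:T(v)^d\subseteq C(T(v)),\text{ and }C(\Delta)\subseteq T(v)\text{ for all }\Delta\subseteq T(v)\}.$$
Item (0) below is a variant of the semi-syntactic characterization in [BN05b, Section 3.2].

**Proposition 8.** In every semantic structure:

(0) $C\in\mathrm{Piv}$ iff $C=C_{I(C)}$;

(1) if there is a unary connective $\neg$, then $C\in\mathrm{Piv}_d$ iff $C=(C_{I_d(C)})^d$.

*Proof.* Both directions "$\leftarrow$" are trivial. For the others, note that $C_I$ is monotonic and that $C_I(T(v))=T(v)$ for all $v\in I$.

*Proof of (0).* Let $C=C_I$. Then $I\subseteq I(C)$, so $C_{I(C)}(\Gamma)\subseteq C(\Gamma)$. If $v\in M_\Gamma\cap I(C)$, then $C(\Gamma)\subseteq C(T(v))=T(v)$. This gives the other inclusion.

*Proof of (1).* Let $C=(C_I)^d$ and $J=I_d(C)$. Then $I\subseteq J$, so $C_J(\Gamma)\subseteq C_I(\Gamma)$.

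Suppose $\alpha\in C(\Gamma)$. By the second clause defining $J$, we have $\alpha\in C_J(\Gamma)$. As $\neg\alpha\notin C_I(\Gamma)$, we get $\alpha\in C_J(\Gamma)^d$.

Suppose $\alpha\in C_J(\Gamma)^d$. Then $\alpha\in C_I(\Gamma)$, and some $v\in M_\Gamma\cap J$ has $\alpha\in T(v)^d\subseteq C(T(v))$. Thus $\neg\alpha\notin C_I(T(v))\supseteq C_I(\Gamma)$. So $\alpha\in C(\Gamma)$. ∎

**Remark 9.** By (0), $C$ is pivotal iff for all $\Gamma,\Sigma$ there is $\Delta$ such that:

- if $\Sigma$ is the theory of a valuation and $\Gamma\subseteq\Sigma=C(\Sigma)$, then $C(\Gamma)\subseteq\Sigma$;
- if $\Sigma=\{\alpha\}$ and $\alpha\notin C(\Gamma)$, then $\Delta$ is the theory of a valuation, $\Gamma\subseteq\Delta=C(\Delta)$, and $\alpha\notin\Delta$.

So $\mathrm{Piv}$ always has a characterization with prefix $\forall\forall\exists$.

### 3.2 The universal conditions satisfied by pivotal relations

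**Definition 10.** Assume $(A4)$. Let $\mathcal Q$ be the family of those $C$ that satisfy, for all $\Gamma,\Delta,\alpha$:

- $(P1)$ $\Gamma\subseteq C(\Gamma)=Cn(C(\Gamma))$;
- $(P2)$ if $\Delta\vee\alpha\subseteq C(\Gamma)$, then $C(\Delta)\vee\alpha\subseteq C(\Gamma)$.

Intuitively, $(P2)$ allows us to apply $C$ within one case of a disjunction.

**Lemma 11.** Assume $(A4)$. Then:

(0) $\mathrm{Piv}\subseteq\mathcal Q$ and $w(\mathcal Q)\le2$;

(1) if $C\in\mathcal Q$ and $\Delta\subseteq C(\Gamma)$, then $C(\Delta)\subseteq C(\Gamma)$.

*Proof of (0).* Clearly $C_I$ satisfies $(P1)$. Suppose $\Delta\vee\alpha\subseteq C_I(\Gamma)$. Each $v\in M_\Gamma\cap I$ either satisfies $\alpha$ or belongs to $M_\Delta\cap I$. In both cases it satisfies $C_I(\Delta)\vee\alpha$. Finally, the two conditions apply $C$ only to $\Gamma$ and $\Delta$.

*Proof of (1).* Let $\beta\in C(\Delta)$. By $(P1)$, $\Delta\vee\beta\subseteq C(\Gamma)$. By $(P2)$, $\beta\vee\beta\in C(\Gamma)$. By $(P1)$ again, $\beta\in C(\Gamma)$. ∎

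Recall that $\mathrm{cov}(\mathcal M)$ is the least number of closed nowhere dense sets that cover the Baire space $\omega^\omega$, or equivalently the Cantor space $2^\omega$. It lies between $\aleph_1$ and $2^{\aleph_0}$.

**Proposition 12.** Assume $(A4)$ and $(A5)$, and let $\lambda\ge2$. Put $\lambda_0=\mathrm{cov}(\mathcal M)$ if $\mathcal F$ is countable, and $\lambda_0=\aleph_1$ otherwise. Then:

(0) if $\lambda<\lambda_0$, then $\mathrm{Piv}^\lambda=\mathcal Q$;

(1) in a classical propositional structure with infinitely many atoms, if $\lambda\ge\lambda_0$, then $\mathrm{Piv}^\lambda\subsetneq\mathcal Q$.

Thus, for $\lambda<\lambda_0$, every $\forall^\lambda$ condition satisfied by all pivotal relations follows from $(P1)$ and $(P2)$.

*Proof.* By Lemmas 7 and 11, $\mathrm{Piv}^\lambda\subseteq\mathcal Q$.

*Proof of (0).* Let $C\in\mathcal Q$ and $|\mathbf G|\le\lambda$. Define
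$$I=\{v:\text{for all }\Delta\in\mathbf G,\text{ if }v\in M_\Delta\text{ then }v\in M_{C(\Delta)}\}.$$
Let $\Gamma\in\mathbf G$. Clearly $C(\Gamma)\subseteq C_I(\Gamma)$. Put $\Theta=C(\Gamma)$ and let $\alpha\notin\Theta$. We have to find a valuation in $M_\Gamma\cap I$ that fails $\alpha$.

Put $U_\beta=M_\Theta\setminus M_\beta$. By $(P1)$, $U_\beta\ne\emptyset$ iff $\beta\notin\Theta$. Say that $\gamma$ *refines* $\beta$ iff $\emptyset\neq U_\gamma\subseteq U_\beta$. Say that $\gamma$ *settles* $\Delta$ iff $U_\gamma\cap M_\Delta\subseteq M_{C(\Delta)}$.

For each $\Delta$, every $\beta\notin\Theta$ has a refinement that settles $\Delta$. Indeed, if $\delta\vee\beta\notin\Theta$ for some $\delta\in\Delta$, take $\delta\vee\beta$. Otherwise $(P2)$ gives $C(\Delta)\vee\beta\subseteq\Theta$, so $U_\beta\subseteq M_{C(\Delta)}$ and we can take $\beta$.

We claim that there is a sequence $\alpha=\alpha_0,\alpha_1,\dots$ of successive refinements such that every $\Delta\in\mathbf G$ is settled by some $\alpha_n$. If $\mathbf G$ is countable, we build it by induction.

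Otherwise $\mathcal F$ is countable and $|\mathbf G|<\mathrm{cov}(\mathcal M)$. List the refinements of each $\beta\notin\Theta$ as $r(\beta,k)$, $k<\omega$, allowing repetitions. Each $x\in\omega^\omega$ defines a sequence by $\alpha_{n+1}=r(\alpha_n,x(n))$. For each $\Delta$, the points $x$ whose sequence has a term settling $\Delta$ form a dense open set. Fewer than $\mathrm{cov}(\mathcal M)$ such sets have a common point. This proves the claim.

By $(A5)$, there is $v\in\bigcap_nU_{\alpha_n}$. Then $v\in I$, $v\in M_\Theta\subseteq M_\Gamma$, and $v\not\models\alpha$.

*Proof of (1).* Here $\mathcal V$ is the product space $2^{\mathcal A}$, and its closed sets are the sets $M_\Gamma$. We first find a nonempty closed $Y$ that is a union of $\lambda_0$ closed sets, each nowhere dense in $Y$.

If $\mathcal A$ is countable, take $Y=\mathcal V$. Otherwise, choose distinct atoms $p_{n,\xi}$ for $n<\omega$ and $\xi<\omega_1$. Let $Y$ consist of the valuations that, for each $n$, satisfy at most one $p_{n,\xi}$. The closed sets
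$$\{v\in Y:v\not\models p_{n,\xi}\text{ for all }n\},\qquad\xi<\omega_1,$$
cover $Y$. They are nowhere dense in $Y$, because a basic neighbourhood constrains only finitely many indices $n$.

In either case, write the covering sets as $M_{\Gamma_\xi}$, $\xi<\lambda_0$. Let $O_\Gamma$ be the interior of $Y\cap M_\Gamma$ relative to $Y$, and put $C(\Gamma)=T(O_\Gamma)$. Then $(P1)$ holds. If $\Delta\vee\alpha\subseteq C(\Gamma)$, then $O_\Gamma\setminus M_\alpha$ is open in $Y$ and contained in $M_\Delta$, hence in $O_\Delta$. This gives $(P2)$.

Now $C(\emptyset)=T(Y)$ and $C(\Gamma_\xi)=\mathcal F$ for all $\xi$. A pivot giving these values is contained in $Y$ and misses every $M_{\Gamma_\xi}$. It is therefore empty, which contradicts $T(Y)\ne\mathcal F$. So $C\in\mathcal Q\setminus\mathrm{Piv}^\lambda$. ∎

## 4 Nonexistence of short characterizations

### 4.1 Definitions

The obstacle to a short characterization is a set of valuations on which many independent alternatives can be expressed. In this section, $\kappa$ is an infinite cardinal.

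**Definition 13.** A *$\kappa$-cube* consists of a closed set $K\subseteq\mathcal V$, a surjection $g:K\to\{0,1\}^\kappa$, and sets $\Delta_{\xi,e}\subseteq\mathcal F$ such that
$$K\cap M_{\Delta_{\xi,e}}=\{v\in K:g(v)(\xi)=e\}\qquad(\xi<\kappa,\ e\in\{0,1\}).$$
If the language has a connective $\neg$, the cube is *consistent* iff no element of $K$ satisfies both a formula and its negation.

The displayed sets are closed, so $g$ is continuous.

**Notation 14.** Fix a $\kappa$-cube and a cardinal $\lambda\ge\kappa$. A set $Z\subseteq\mathcal V$ is *$\lambda$-thin* iff $|g(K\cap Z)|\le\lambda$. For $J\subseteq K$, put
$$N_\lambda(\Gamma)=\{\alpha:M_\Gamma\setminus M_\alpha\text{ is }\lambda\text{-thin}\},\qquad N_{\lambda,J}(\Gamma)=N_\lambda(\Gamma)\cap C_J(\Gamma).$$

A union of at most $\lambda$ many $\lambda$-thin sets is $\lambda$-thin. Note also that $N_{\lambda,\emptyset}=N_\lambda$.

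### 4.2 Two lemmas

The first lemma says that $\lambda$ sets of premises cannot distinguish $N_\lambda$ from a pivotal relation. It does not assume $|\mathcal F|\le\lambda$, which will matter in Section 5.

**Lemma 15.** Assume $(A5)$, fix a $\kappa$-cube, and let $\lambda\ge\kappa$. Then $N_\lambda\in\mathrm{Piv}^\lambda$.

*Proof.* Write $N=N_\lambda$ and let $|\mathbf G|\le\lambda$. Define
$$I=K\setminus\bigcup_{\Delta\in\mathbf G}(M_\Delta\setminus M_{N(\Delta)}).$$
We will show:

(0) every closed $Z\subseteq K$ disjoint from $I$ is $\lambda$-thin.

This suffices. Indeed, let $\Gamma\in\mathbf G$. By the definition of $I$, we have $N(\Gamma)\subseteq C_I(\Gamma)$. If $\alpha\in C_I(\Gamma)$, then $(K\cap M_\Gamma)\setminus M_\alpha$ is closed and disjoint from $I$, so $\alpha\in N(\Gamma)$ by (0).

To prove (0), fix $Z$. For $\mathbf a\subseteq\mathbf G$, put
$$X_{\mathbf a}=Z\cap\bigcap_{\Delta\in\mathbf a}M_\Delta,\qquad Y_{\mathbf a}=Z\cap\bigcap_{\Delta\in\mathbf a}M_{N(\Delta)},\qquad E_{\mathbf a}=g(X_{\mathbf a})\setminus g(Y_{\mathbf a}).$$
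As $\mathbf G$ has at most $\lambda$ finite subsets, (0) follows from:

(1) every $y\in g(Z)$ belongs to $E_{\mathbf a}$ for some finite $\mathbf a$;

(2) $|E_{\mathbf a}|\le\lambda$ for every finite $\mathbf a$.

*Proof of (1).* Put $W=g^{-1}(y)$, a closed set. Consider the sets $\mathbf b\subseteq\mathbf G$ with $X_{\mathbf b}\cap W\ne\emptyset$. The empty set is one of them. By compactness, so is the union of any chain of them. Choose a maximal one, $\mathbf b$.

Suppose $v\in Y_{\mathbf b}\cap W$. Since $\Delta\subseteq N(\Delta)$ for all $\Delta$, we have $v\in X_{\mathbf b}$. Since $v\in K\setminus I$, there is $\Delta\in\mathbf G$ with $v\in M_\Delta\setminus M_{N(\Delta)}$. Then $v\in X_{\mathbf b\cup\{\Delta\}}\cap W$, so $\Delta\in\mathbf b$ by maximality. This contradicts $v\in Y_{\mathbf b}$.

Thus $Y_{\mathbf b}\cap W=\emptyset$. By compactness, $Y_{\mathbf a}\cap W=\emptyset$ for some finite $\mathbf a\subseteq\mathbf b$. As $X_{\mathbf a}\supseteq X_{\mathbf b}$ meets $W$, we get $y\in E_{\mathbf a}$.

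*Proof of (2).* The set $g(Y_{\mathbf a})$ is compact, hence closed in $\{0,1\}^\kappa$. Its complement is a union of at most $\kappa$ basic clopen sets. Let $B$ be one of them. It suffices to show that $X_{\mathbf a}\cap g^{-1}(B)$ is $\lambda$-thin.

This set is compact and disjoint from $Y_{\mathbf a}$. So there are finitely many $\Delta_1,\dots,\Delta_n\in\mathbf a$ and $\beta_k\in N(\Delta_k)$ such that each of its elements fails some $\beta_k$. It is therefore contained in $\bigcup_k(M_{\Delta_k}\setminus M_{\beta_k})$, which is $\lambda$-thin. ∎

The second lemma says that $N_\lambda$ is not even preferential, and that taking a few more valuations into account does not change this.

**Lemma 16.** Assume $(A4)$ and $(A5)$, and fix a $\kappa$-cube. Let $\kappa\le\lambda<2^\kappa$, let $J\subseteq K$ with $|J|\le\lambda$, and put $C=N_{\lambda,J}$. Then $C\notin\mathrm{Pref}$. If the cube is consistent, then also $C^d\notin\mathrm{Pref}_d$.

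*Proof.* Choose $S\subseteq\kappa$ with $|S|=|\kappa\setminus S|=\kappa$. As $|J|<2^\kappa$, some $x\in\{0,1\}^S$ is not the restriction of any $g(v)$ with $v\in J$. Put
$$\Gamma=\bigcup_{\xi\in S}\Delta_{\xi,x(\xi)},\qquad L=K\cap M_\Gamma .$$
Then $M_\Gamma\cap J=\emptyset$ and $|g(L)|=2^\kappa$. We will show:

(0) $C(\Gamma)\ne\mathcal F$;

(1) if $v\in M_{C(\Gamma)}$, then $C(T(v))=\mathcal F$;

(2) if $\mu$ is a coherent choice function and $v\in\mu(M_\Gamma)$, then $C_\mu(T(v))=T(v)$.

Suppose $C=C_\mu$ with $\mu$ coherent. By (0), some $v\in\mu(M_\Gamma)$ has $T(v)\ne\mathcal F$. This $v$ satisfies $C(\Gamma)$, so (1) and (2) contradict each other.

Now suppose the cube is consistent and $C^d=(C_\mu)^d$ with $\mu$ coherent. For each $\beta$, the sets $L\setminus M_\beta$ and $L\setminus M_{\neg\beta}$ cover $L$, so they are not both $\lambda$-thin. Hence $C(\Gamma)=C(\Gamma)^d=C_\mu(\Gamma)^d$.

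As $L\neq K$, we can pick $\alpha\in\Gamma\subseteq C(\Gamma)$. Then some $v\in\mu(M_\Gamma)$ fails $\neg\alpha$. This $v$ satisfies $C_\mu(\Gamma)\supseteq C(\Gamma)$, and in particular $\alpha$. By (2), $\alpha\in C_\mu(T(v))^d$. But $C(T(v))^d=\emptyset$ by (1), a contradiction.

*Proof of (0).* No element of $K$ satisfies both $\Delta_{0,0}$ and $\Delta_{0,1}$. So every element of $L$ fails some formula. By compactness, $L$ is a finite union of sets $L\setminus M_\alpha$. One of them is not $\lambda$-thin.

*Proof of (1).* We have $\Gamma\cup T(K)\subseteq C(\Gamma)\subseteq T(v)$. For each $\xi$, we have $\Delta_{\xi,0}\vee\Delta_{\xi,1}\subseteq T(K)$. So, by $(A4)$, there is $e(\xi)$ with $\Delta_{\xi,e(\xi)}\subseteq T(v)$. Thus $g$ takes at most one value on $K\cap M_{T(v)}$, and $N_\lambda(T(v))=\mathcal F$. Also $M_{T(v)}\cap J\subseteq M_\Gamma\cap J=\emptyset$, so $C_J(T(v))=\mathcal F$.

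*Proof of (2).* We have $v\in M_{T(v)}\subseteq M_\Gamma$. By coherence, $v\in\mu(M_{T(v)})\subseteq M_{T(v)}$. ∎

### 4.3 Impossibility results

**Proposition 17.** Assume $(A4)$ and $(A5)$. Suppose either that there is a $\kappa$-cube and $\mathcal R$ is intermediate, or that there is a consistent $\kappa$-cube and $\mathcal R$ is $d$-intermediate. Then:

(0) $w(\mathcal R)\ge2^\kappa$;

(1) if $|\mathcal F|<2^\kappa$, then $\mathcal R$ is not a union of at most $2^\kappa$ families, each of width less than $2^\kappa$;

(2) if $|\mathcal F|\le\kappa$, $2^\nu\le2^\kappa$, and $\lambda<2^\kappa$, then $\mathcal R$ has no $\exists^\nu\forall^\lambda$ characterization.

*Proof.* Write $C^*$ for $C$ in the first case and for $C^d$ in the second. If two relations agree on $\mathbf G$, so do their starred versions.

*Proof of (0).* Let $\kappa\le\lambda<2^\kappa$. By Lemma 15, $N_\lambda^*\in\mathcal R^\lambda$. By Lemma 16, $N_\lambda^*\notin\mathcal R$. So $w(\mathcal R)>\lambda$.

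*Proof of (1).* Put $\theta=2^\kappa$ and suppose $\mathcal R$ is such a union. List its terms as $\mathcal R_\xi$, $\xi<\theta$, so that each occurs $\theta$ times. Put $\lambda_\xi=\max(\kappa,|\mathcal F|,|\xi|)<\theta$.

We will build a pivot whose relation escapes every $\mathcal R_\xi$. To do so, we define increasing sequences of sets $J_\xi\subseteq K$, of admitted valuations, and $O_\xi\subseteq K$, of excluded valuations, such that:
$$J_\xi\cap O_\xi=\emptyset,\qquad|J_\xi|\le\lambda_\xi,\qquad O_\xi\text{ is }\lambda_\xi\text{-thin}.$$
Start with empty sets and take unions at limit stages. The bounds are preserved there because $|\xi|\cdot\lambda_\xi=\lambda_\xi$. If $w(\mathcal R_\xi)>\lambda_\xi$, change nothing at step $\xi$.

Suppose $w(\mathcal R_\xi)\le\lambda_\xi$ and put $C=N_{\lambda_\xi,J_\xi}$. By Lemma 16, $C^*\notin\mathcal R$, so $C^*\notin\mathcal R_\xi$. By Lemma 7, there is $\mathbf G_\xi$ of size at most $\lambda_\xi$ on which no member of $\mathcal R_\xi$ agrees with $C^*$. Define
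$$O_{\xi+1}=O_\xi\cup\bigcup\{(K\cap M_\Delta)\setminus M_\beta:\Delta\in\mathbf G_\xi,\ \beta\in C(\Delta)\}.$$
Since $C(\Delta)\subseteq N_{\lambda_\xi}(\Delta)$ and $|\mathcal F|\le\lambda_\xi$, this set is $\lambda_\xi$-thin. Since $C(\Delta)\subseteq C_{J_\xi}(\Delta)$, it is disjoint from $J_\xi$.

Let $\Delta\in\mathbf G_\xi$ and $\beta\notin C(\Delta)$. Then $(K\cap M_\Delta)\setminus M_\beta$ either meets $J_\xi$ or is not $\lambda_\xi$-thin. In both cases it has an element outside $O_{\xi+1}$. Form $J_{\xi+1}$ by adding to $J_\xi$ one such element for each pair $(\Delta,\beta)$. The three requirements are preserved.

Now put $I=\bigcup_{\xi<\theta}J_\xi$. It is disjoint from every $O_\xi$. Consider a step $\xi$ with $w(\mathcal R_\xi)\le\lambda_\xi$, the relation $C$ used at that step, and $\Delta\in\mathbf G_\xi$.

- If $\beta\in C(\Delta)$, then $(K\cap M_\Delta)\setminus M_\beta\subseteq O_{\xi+1}$, so $\beta\in C_I(\Delta)$.
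- If $\beta\notin C(\Delta)$, then $J_{\xi+1}$ meets $M_\Delta\setminus M_\beta$, so $\beta\notin C_I(\Delta)$.

Thus $C_I$ agrees with $C$ on $\mathbf G_\xi$, and $C_I^*\notin\mathcal R_\xi$.

Every term of the union has width less than $\theta$ and occurs at arbitrarily large indices. So it is treated at some such step. Hence $C_I^*\notin\mathcal R$, which is impossible.

*Proof of (2).* Suppose $\Phi$ is such a characterization. For each $\bar\Gamma\in\mathcal P(\mathcal F)^\nu$, put
$$\mathcal R_{\bar\Gamma}=\{C:\forall\bar\Delta\in\mathcal P(\mathcal F)^\lambda,\ (\bar\Gamma,C(\bar\Gamma),\bar\Delta,C(\bar\Delta))\in\Phi\}.$$
Failure to belong to $\mathcal R_{\bar\Gamma}$ is witnessed by the values of $C$ on at most $\nu+\lambda$ sets. So $w(\mathcal R_{\bar\Gamma})\le\nu+\lambda<2^\kappa$. There are at most $(2^\kappa)^\nu=2^\kappa$ such families, and their union is $\mathcal R$. This contradicts (1). ∎

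We can now treat the three frameworks of [BN05b].

**Proposition 18.** Consider the classical, $J_3$, or $\mathcal{FOUR}$ structure with $\kappa\ge\aleph_0$ atoms. Let $\mathcal R$ be intermediate or $d$-intermediate. Then:

(0) $w(\mathcal R)=2^\kappa$;

(1) $\mathcal R$ is not a union of at most $2^\kappa$ families of smaller width;

(2) $\mathcal R$ has no $\exists^\nu\forall^\lambda$ characterization with $\nu\le\kappa$ and $\lambda<2^\kappa$.

*Proof.* List the atoms as $p_\xi$, $\xi<\kappa$. Let $K$ be the set of valuations that satisfy exactly one of $p_\xi,\neg p_\xi$ for each $\xi$. It is closed, and its elements are the classical valuations. Put $g(v)(\xi)=1$ iff $v\models p_\xi$, and take $\Delta_{\xi,1}=\{p_\xi\}$ and $\Delta_{\xi,0}=\{\neg p_\xi\}$. This is a consistent $\kappa$-cube. As $|\mathcal F|=\kappa$, Proposition 17 and Lemma 7 give the result. ∎

**Remark 19.** The bound on $\lambda$ in (2) is optimal, by (0). For $\mathrm{Piv}$, the two blocks of quantifiers cannot be interchanged, by Remark 9.

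Nor can ZFC prove (2) for all $\nu<2^\kappa$. Indeed, if $2^\nu=2^{2^\kappa}$, every relation can be coded by a sequence $\bar\Gamma$ of length $\nu$. Then every family has an $\exists^\nu\forall^1$ characterization, which says that $\bar\Gamma$ codes a member of the family whose value at $\Delta$ is $C(\Delta)$. This happens with $\kappa=\aleph_0$ and $\nu=\aleph_1$ when $2^{\aleph_0}=\aleph_2$ and $2^{\aleph_1}=2^{\aleph_2}=\aleph_3$. These values are consistent relative to ZFC [Eas70].

## 5 Which structures admit short characterizations

### 5.1 A dichotomy for compact structures

We show that, under $(A4)$ and $(A5)$, cubes are the only obstacle to a characterization by $(P1)$ and $(P2)$. We first need a way to build them. Below, $s$ and $t$ range over finite binary sequences.

**Lemma 20.** Assume $(A4)$ and $(A5)$. Let $(B_s)$ be a family of nonempty closed sets such that $B_{s0}\cup B_{s1}\subseteq B_s$. Suppose that, for all $s$ and $e\in\{0,1\}$, some formula $\gamma_{se}$ is satisfied by every element of $B_{se}$ and by no element of $B_{s(1-e)}$. Then there is an $\aleph_0$-cube.

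*Proof.* The set $K=\bigcap_n\bigcup_{|s|=n}B_s$ is closed. As $B_{s0}\cap B_{s1}=\emptyset$, each $v\in K$ determines a unique $g(v)\in\{0,1\}^\omega$ such that $v\in B_s$ for all initial segments $s$ of $g(v)$. By compactness, $g$ is surjective.

Let $\Gamma_s$ be the set of the $\gamma_t$, for $t$ a nonempty initial segment of $s$. An element of $B_s$ satisfies $\Gamma_s$. An element $v$ of $K\setminus B_s$ fails $\gamma_t$, where $t$ is the shortest initial segment of $s$ that $g(v)$ does not extend. So $K\cap B_s=K\cap M_{\Gamma_s}$.

Each set $\{v\in K:g(v)(n)=e\}$ is a finite nonempty union of such sets. By $(A4)$, it has the form $K\cap M_\Delta$. ∎

An *antichain* is a set of valuations in which distinct elements have $\subseteq$-incomparable theories.

**Proposition 21.** Assume $(A4)$ and $(A5)$. The following are equivalent:

(0) there is no $\aleph_0$-cube;

(1) $(P1)$ and $(P2)$ characterize $\mathrm{Piv}$;

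(2) $w(\mathrm{Piv})\le2$;

(3) $w(\mathrm{Piv})<2^{\aleph_0}$.

If $\mathcal F$ is countable, they are also equivalent to:

(4) $\mathrm{Piv}$ has a normal characterization;

(5) $\mathrm{Piv}$ has an $\exists^{\aleph_0}\forall^\lambda$ characterization for some $\lambda<2^{\aleph_0}$;

(6) every antichain is countable.

*Proof.* Lemma 11 gives (1) $\to$ (2), and (2) $\to$ (3) is trivial. Proposition 17(0) gives (3) $\to$ (0).

*Direction (0) $\to$ (1).* Let $C\in\mathcal Q$ and $I=I(C)$. We show $C=C_I$. If $v\in M_\Gamma\cap I$, then $\Gamma\subseteq T(v)=C(T(v))$, so $C(\Gamma)\subseteq T(v)$ by Lemma 11(1). Thus $C(\Gamma)\subseteq C_I(\Gamma)$.

Conversely, put $\Theta=C(\Gamma)$ and let $\alpha\notin\Theta$. Put $U_\beta=M_\Theta\setminus M_\beta$, so that $U_\beta\cap U_\gamma=U_{\beta\vee\gamma}$. Call the nonempty sets $U_\beta$ *cells*. By $(P1)$, $U_\alpha$ is a cell.

Suppose every cell included in $U_\alpha$ includes two disjoint cells. Then we can choose cells $B_s=U_{\beta_s}$ such that $B_{s0}$ and $B_{s1}$ are disjoint subsets of $B_s$. Lemma 20 applies with $\gamma_{se}=\beta_{s(1-e)}$, which contradicts (0).

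So there is a cell $U_\beta\subseteq U_\alpha$ in which any two cells meet. The cells included in $U_\beta$ are then closed under finite intersections. By compactness, they have a common element $v$.

For every formula $\gamma$, if $U_\gamma\cap U_\beta$ is nonempty, it contains $v$. Since $v\in U_\beta$, it follows that
$$v\models\gamma\quad\text{iff}\quad U_\gamma\cap U_\beta=\emptyset\quad\text{iff}\quad\gamma\vee\beta\in\Theta .$$
In particular, $T(v)\vee\beta\subseteq\Theta$. By $(P2)$, $C(T(v))\vee\beta\subseteq\Theta$. By the same equivalence, $C(T(v))\subseteq T(v)$, and $(P1)$ gives $v\in I$. As $v\in U_\alpha\subseteq M_\Gamma\setminus M_\alpha$, we get $\alpha\notin C_I(\Gamma)$.

From now on, $\mathcal F$ is countable. Clearly (2) $\to$ (4) $\to$ (5), and Proposition 17(2) gives (5) $\to$ (0).

*Direction (6) $\to$ (0).* In a cube, if $u,v\in K$ and $T(u)\subseteq T(v)$, then $g(u)=g(v)$. So one element from each fibre of $g$ gives an uncountable antichain.

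*Direction (0) $\to$ (6).* Let $X$ be an uncountable antichain. Let $\mathbf B$ be the countable Boolean algebra generated by the sets $M_\alpha$. Remove from $X$ all the countable sets of the form $X\cap B$ with $B\in\mathbf B$. Only countably many points are removed. Afterwards, every member of $\mathbf B$ that meets $X$ meets it in an uncountable set.

Put $B_\emptyset=\mathcal V$. Given $B_s\in\mathbf B$ meeting $X$, choose distinct $v_0,v_1\in B_s\cap X$ and formulas $\gamma_{se}\in T(v_e)\setminus T(v_{1-e})$. Put
$$B_{se}=(B_s\cap M_{\gamma_{se}})\setminus M_{\gamma_{s(1-e)}}.$$
This set belongs to $\mathbf B$ and contains $v_e$, so the construction continues. By Lemma 20, there is an $\aleph_0$-cube. ∎

For example, take the structure given by a first-order theory in a countable language. If the theory has countably many completions, as the theory of algebraically closed fields does, then $(P1)$ and $(P2)$ characterize the pivotal relations. Otherwise, as for Peano arithmetic, their width is exactly $2^{\aleph_0}$.

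### 5.2 Structures with incomparable theories

When the language has a classical negation, no theory of a valuation is properly included in another. Under this weaker assumption, the counting argument of [Sch04, BN05b], together with Proposition 8, decides the existence of a normal characterization for languages of any size. Neither $(A4)$ nor $(A5)$ is needed.

**Proposition 22.** Suppose $T(u)\subseteq T(v)$ entails $T(u)=T(v)$, for all $u,v\in\mathcal V$. Let $\theta=|\{T(v):v\in\mathcal V\}|$. Then $\mathrm{Piv}$ has a normal characterization iff $\theta\le|\mathcal F|$. If $\theta>|\mathcal F|$, then $w(\mathrm{Piv})=\theta$.

*Proof.* It suffices to show:

(0) $w(\mathrm{Piv})\le\theta+1$ (cardinal sum);

(1) if $|\mathcal F|\le\lambda<\theta$, then $w(\mathrm{Piv})>\lambda$.

*Proof of (0).* Let $C\in\mathrm{Piv}^{\theta+1}$ and $\Gamma\subseteq\mathcal F$. Some pivotal $C'$ agrees with $C$ on $\Gamma$ and on all the $T(v)$. Then $I(C')=I(C)$. By Proposition 8, $C(\Gamma)=C'(\Gamma)=C_{I(C)}(\Gamma)$. As $\Gamma$ was arbitrary, $C$ is pivotal.

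*Proof of (1).* Call a set of valuations *small* iff its elements have at most $\lambda$ distinct theories. Put $N(\Gamma)=\{\alpha:M_\Gamma\setminus M_\alpha\text{ is small}\}$.

Given $|\mathbf G|\le\lambda$, let $O$ be the union of the sets $M_\Gamma\setminus M_\alpha$ with $\Gamma\in\mathbf G$ and $\alpha\in N(\Gamma)$. Then $O$ is small. So, for $\Gamma\in\mathbf G$, we have $\alpha\in N(\Gamma)$ iff $M_\Gamma\setminus M_\alpha\subseteq O$. Thus $C_{\mathcal V\setminus O}$ agrees with $N$ on $\mathbf G$, and $N\in\mathrm{Piv}^\lambda$.

Each $M_{T(v)}$ is small, so $N(T(v))=\mathcal F$. As $\theta\geq2$, no $T(v)$ equals $\mathcal F$. Hence $I(N)=\emptyset$. If $N$ were pivotal, Proposition 8 would give $N(\emptyset)=\mathcal F$. Then $\mathcal V=\bigcup_\alpha(\mathcal V\setminus M_\alpha)$ would be small, which contradicts $\lambda<\theta$. ∎

## 6 Conclusion

In a compact structure with a disjunction, $(P1)$ and $(P2)$ contain everything that universal conditions on countably many sets can say about pivotal relations. If they fail to characterize these relations, so does every universal condition on fewer than $2^{\aleph_0}$ sets. In classical logic, $J_3$, and $\mathcal{FOUR}$ with $\kappa\geq\aleph_0$ atoms, the exact number needed is $2^\kappa$, and $\kappa$ initial existential quantifiers do not reduce it.

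Two questions are not settled here. We have no general formula for the width in compact structures over uncountable languages. We also do not know whether Proposition 18(2) holds when $\nu<2^\kappa<2^\nu<2^{2^\kappa}$.
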